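# A SHORT PROOF OF THE CONSISTENCY OF AUTOMATIC KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Devroye and Penrod (1984) on the weak, strong and complete consistency of kernel density estimates with a data-dependent smoothing factor $h_n$. The hypotheses are the original ones. The density on $R^d$ is arbitrary, the kernel is a bounded, compactly supported, Riemann integrable density, and, in the corresponding sense, $h_n\to0$ while $nh_n^d$, $nh_n^d/\log\log n$ or $nh_n^d/\log n$ tends to infinity. The proof controls the estimates at a Lebesgue point, for a whole range of smoothing factors, by the cell counts of a single histogram whose cells grow with their distance from that point.

*AMS subject classifications.* Primary 62G07; secondary 60F15.

*Key words and phrases.* Kernel density estimate, data-dependent smoothing factor, consistency, Riemann sums, maximal inequality.

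**1. Introduction.** In practice, the smoothing factor of a kernel estimate is computed from the data. Devroye and Penrod (1984) showed that the consistency of such an estimate can be read off from the size of the smoothing factor, however it was computed. Our purpose is to give a simple and self-contained proof of their main theorem.

Let $X_1,X_2,\ldots$ be independent with common density $f$ on $R^d$, and let the kernel $K$ also be a density. The estimate of Rosenblatt (1956) and Parzen (1962) with smoothing factor $h>0$ is

$$f_{nh}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

The estimate $f_n=f_{nh_n}$ is called *automatic* when $h_n$ is a positive measurable function of $X_1,\ldots,X_n$. With $\|\cdot\|$ the maximum norm, $x$ is a *Lebesgue point* of $f$ if $f(x)<\infty$ and

$$\lim_{h\downarrow0}\;h^{-d}\int_{\|y\|\le h}|f(x-y)-f(x)|\,dy=0.\tag{1}$$

Almost every $x$ is a Lebesgue point (Wheeden and Zygmund, 1977). Everything will follow from one inequality, in which $C=2\cdot3^d$.

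THEOREM 1. *Assume that the kernel $K$ is bounded, has compact support and is Riemann integrable. Let $x$ be a Lebesgue point of the density $f$, and let $\varepsilon>0$. There are constants $a,\delta>0$ such that, for all integers $m\ge1$ and all $b>0$,*

$$P\big(|f_{nh}(x)-f(x)|>\varepsilon\ \text{ for some } n\ge m\text{ and some } h\in[b,\delta]\big)\le C\exp(-amb^d).\tag{2}$$

As in Devroye and Penrod (1984), $Z_n\to z$ *completely* means that $\sum_n n^qP(|Z_n-z|>\varepsilon)<\infty$ for all $q,\varepsilon>0$. Likewise, $Z_n\to\infty$ completely means that $\sum_n n^qP(Z_n<M)<\infty$ for all $q,M>0$. Their main theorem reads as follows.

THEOREM 2. (Devroye and Penrod, 1984.) *Take $K$ as in Theorem 1, any density $f$ on $R^d$, and any automatic estimate $f_n$.*

A. *Suppose that $h_n\to0$ and $nh_n^d\to\infty$, both in probability. Then $f_n(x)\to f(x)$ in probability at each Lebesgue point $x$, and $\int|f_n-f|\to0$ in probability.*

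B. *Suppose that $h_n\to0$ and $nh_n^d/\log\log n\to\infty$, both almost surely. Then $f_n(x)\to f(x)$ almost surely at each Lebesgue point $x$, and $\int|f_n-f|\to0$ almost surely.*

C. *Suppose that $h_n\to0$ and $nh_n^d/\log n\to\infty$, both completely. Then $f_n(x)\to f(x)$ completely at each Lebesgue point $x$.*

Both theorems are proved in Section 3. The idea is to cut each coordinate axis at $x$ and at distances $w,4w,9w,\ldots$ on either side of $x$. The resulting cells grow fast enough that a union bound over all of them costs only a constant factor. Yet within a distance of order $h$ from $x$, their sides are at most of order $\sqrt{wh}$, which is small compared with $h$ once $h$ is a large multiple of $w$. For all such $h$ simultaneously, $f_{nh}(x)$ lies between a lower and an upper Riemann sum over these cells, with empirical frequencies in place of volumes.

Wagner (1975) proved an early result of this type, for $d=1$ and under stronger conditions on $h_n$. The necessity of the conditions for nonrandom $h_n$, which we do not revisit, was studied by Deheuvels (1974) and by Devroye and Penrod (1984).

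The only earlier proof known to us of Theorem 2 in full generality is the original one; see also Devroye and Györfi (1985, Chapter 6). It approximates $K$ by a step function and dilates this function with $h$. Since the jumps move, the oscillation between neighboring points of a fine grid of smoothing factors has to be bounded through symmetric differences of rectangles. A second oscillation bound is needed within fine blocks of sample sizes. Finally, $h_n$ is enclosed in nonrandom intervals by a diagonal construction, and for part B a regularly varying lower endpoint is built. All these steps disappear here. Our cells do not move with $h$, so there is no grid of smoothing factors and no oscillation term, and (2) applies directly to a random $h_n$.

Later work has mostly used empirical process theory. Nolan and Marron (1989) studied consistency uniformly in $x$. Einmahl and Mason (2005) obtained rates, uniformly in $x$ and $h$, for bounded $f$ and under an entropy condition on $K$, from Talagrand's inequality and a moment bound. Dony and Einmahl (2009) carried the empirical process method over to a fixed point. Portier (2026) gives an elementary symmetrization argument for piecewise monotone kernels on the line; his bound is uniform in $x$ and $h$ and contains a factor $\log n$, which parts A and B do not allow. These papers give rates or uniformity in $x$, which we do not attempt.

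Our tools are classical. The use of step functions and cell counts for kernel estimates comes from Devroye (1983) and Devroye and Penrod (1984). Enclosing a function between two simpler ones is the bracketing device of Blum (1955) and DeHardt (1971). Lemma 1 is a standard exponential supermartingale bound (Ville, 1939; Freedman, 1975; Howard et al., 2020). The passage to $L_1$ is due to Scheffé (1947) and Glick (1974). What we add is the use of one partition for all smoothing factors, and the resulting route through (2).

**2. Applications.** The consequences of Theorem 2 for particular selection rules are discussed by Devroye and Penrod (1984). We list three further uses of the present argument. They are verified at the end of Section 3, and are not needed for Theorem 2.

1. *Intervals of smoothing factors.* Take $K$ as in Theorem 1, a Lebesgue point $x$, and nonrandom numbers $0<h_n'\le h_n''\to0$. Put
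$$D_n(x)=\sup_{h_n'\le h\le h_n''}|f_{nh}(x)-f(x)|.$$
Then $D_n(x)\to0$ in probability if $nh_n'^d\to\infty$, almost surely if $nh_n'^d/\log\log n\to\infty$, and completely if $nh_n'^d/\log n\to\infty$. This is Theorem 1 of Devroye and Penrod (1984), without the regular variation of $h_n'$ that is assumed there for almost sure convergence.

2. *The normal kernel.* Theorems 1 and 2 hold for every density $K$ that is continuous almost everywhere and satisfies $K(u)\le\psi(\|u\|)$, where $\psi$ is bounded and nonincreasing and $\int\psi(\|u\|)\,du<\infty$. This includes the normal kernel, which the original theorem leaves out.

3. *Smoothing matrices.* Take $K$ as in Theorem 1, and let $\mathcal S$ be a compact set of invertible $d\times d$ matrices. Theorem 2 still holds if, at sample size $n$, the kernel is $|\det S_n|^{-1}K(S_n^{-1}u)$, where $S_n$ is any measurable function of the data with values in $\mathcal S$.

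**3. Proofs.** Fix $x$. Let $\mu$ be the law of $x-X_1$, which has density $y\mapsto f(x-y)$. Let $\mu_n$ be the empirical measure of $x-X_1,\ldots,x-X_n$, and let $\lambda$ be Lebesgue measure. Then

$$f_{nh}(x)=\int h^{-d}K(y/h)\,\mu_n(dy).$$

We suppose that $K\le K^*$ and that $K$ vanishes outside $[-c,c]^d$, where $c>0$. By Lebesgue's criterion, Riemann integrability means that $K$ is continuous almost everywhere. The event in (2) will be enclosed in an explicit measurable event, so it and the events involving $D_n$ may be read in terms of outer probability.

For $w>0$, cut the real line at the points $\pm wj^2$, $j=0,1,2,\ldots$, into intervals closed on the left and open on the right. Let $\mathcal P_w$ be the partition of $R^d$ into products of such intervals, which we call *cells*. Dilation by $h$ turns $\mathcal P_r$ into $\mathcal P_{rh}$.

LEMMA 1. (One cell.) *For a Borel set $Q$, and for $0<\eta\le1$, $v>0$ and $m\ge1$,*

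$$P\big(|\mu_n(Q)-\mu(Q)|>\eta(\mu(Q)+v)\ \text{ for some } n\ge m\big)\le2\exp(-\eta^2mv).$$

PROOF. Let $p=\mu(Q)$ and $\theta=\pm\eta$. Since $e^\theta\le1+\theta+\theta^2$, we have $1+p(e^\theta-1)\le\exp(\theta p+\eta^2p)$. Hence

$$M_n=\exp\big(\theta n(\mu_n(Q)-p)-\eta^2np\big)$$

is a product of $n$ independent positive factors with means at most 1. It is therefore a supermartingale with $M_0=1$. Stopping it when it first exceeds $s$ gives Ville's inequality, $P(\sup_nM_n>s)\le1/s$. On the event in the lemma, $\sup_nM_n>\exp(\eta^2mv)$ for one of the two signs of $\theta$. ∎

LEMMA 2. (All cells.) *Let $0<\eta\le1$, $w>0$ and $m\ge1$. Outside an event of probability at most $C\exp(-\eta^2mw^d)$,*

$$|\mu_n(Q)-\mu(Q)|\le\eta\big(\mu(Q)+\lambda(Q)\big)\quad\text{for all } Q\in\mathcal P_w\text{ and all } n\ge m.\tag{3}$$

PROOF. Put $t=\eta^2mw^d$. We may assume that $t\ge1$, since otherwise the bound exceeds 1. In each of the $2^d$ orthants, the cells are indexed by integers $j_1,\ldots,j_d\ge0$ and have volumes

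$$w^d\prod_i(2j_i+1)\ge w^d\Big(1+2\sum_ij_i\Big).$$

By Lemma 1 with $v=\lambda(Q)$, the probability that (3) fails is at most

$$2\sum_{Q\in\mathcal P_w}e^{-\eta^2m\lambda(Q)}\le2e^{-t}\Big(2\sum_{j\ge0}e^{-2tj}\Big)^d\le2\cdot3^de^{-t}.\qquad∎$$

LEMMA 3. (Riemann sums.) *Let $K_r^-(u)$ and $K_r^+(u)$ be the infimum and the supremum of $K$ over the cell of $\mathcal P_r$ that contains $u$. For small $r$, both functions vanish outside $[-2c,2c]^d$, and $\int K_r^\pm\,d\lambda\to1$ as $r\downarrow0$.*

PROOF. The interval from $rj^2$ to $r(j+1)^2$ has length $r+2rj$, and its points $s$ satisfy $rj\le\sqrt{rs}$. So if $u$ and $u'$ are in the same cell,

$$\|u-u'\|\le r+2\sqrt{r\|u\|}.\tag{4}$$

Thus, for small $r$, every cell that meets $[-c,c]^d$ lies in $[-2c,2c]^d$. Also, $K_r^\pm(u)\to K(u)$ at each continuity point $u$ of $K$. The bounded convergence theorem finishes the proof. ∎

PROOF OF THEOREM 1. Let $\eta=\min(1,\varepsilon/(3f(x)+4))$. By Lemma 3, choose $\rho>0$ such that, for $0<r\le\rho$, the functions $K_r^\pm$ vanish outside $[-2c,2c]^d$ and have integrals within $\eta$ of 1. By (1), choose $\delta>0$ such that

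$$K^*h^{-d}\int_{\|y\|\le2ch}|f(x-y)-f(x)|\,dy\le\eta,\qquad0<h\le\delta.\tag{5}$$

Put $w=\rho b$ and $a=\eta^2\rho^d$. By Lemma 2, it suffices to show that (3) implies $|f_{nh}(x)-f(x)|\le\varepsilon$ for all $n\ge m$ and all $h\in[b,\delta]$.

Given such $n$ and $h$, let $r=w/h\le\rho$ and $\phi^\pm(y)=h^{-d}K_r^\pm(y/h)$. These two functions are nonnegative and constant on the cells of $\mathcal P_w$, and

$$\int\phi^-\,d\mu_n\le f_{nh}(x)\le\int\phi^+\,d\mu_n.\tag{6}$$

Let $\phi$ be either of them. The choice of $\rho$, then (5), and then (3) summed over the cells, give

$$\Big|\int\phi\,d\lambda-1\Big|\le\eta,$$

$$\Big|\int\phi\,d\mu-f(x)\int\phi\,d\lambda\Big|\le\eta,\tag{7}$$

$$\Big|\int\phi\,d\mu_n-\int\phi\,d\mu\Big|\le\eta\Big(\int\phi\,d\mu+\int\phi\,d\lambda\Big).$$

By the first two lines, $\int\phi\,d\mu$ is within $\eta(f(x)+1)$ of $f(x)$, and the right side of the third line is at most $\eta(2f(x)+3)$. Hence both outer terms of (6) are within $\eta(3f(x)+4)\le\varepsilon$ of $f(x)$. ∎

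PROOF OF THEOREM 2. Fix a Lebesgue point $x$ and $\varepsilon>0$, and take $a,\delta$ from Theorem 1. With $m=n$ and $b^d=t/n$, inequality (2) gives, for every $t>0$,

$$P(|f_n(x)-f(x)|>\varepsilon)\le P(h_n>\delta)+P(nh_n^d<t)+Ce^{-at}.\tag{8}$$

*Part A.* In (8), let $n\to\infty$ and then $t\to\infty$.

*Part C.* In (8), take $t=(q+2)(\log n)/a$, multiply by $n^q$, and sum over $n\ge2$. All three series on the right converge.

*Part B.* For $k\ge2$, define $b_k$ by $a2^kb_k^d=2\log k$. With $m=2^k$ and $b=b_k$, the bound in (2) is $Ck^{-2}$. By the Borel-Cantelli lemma, almost surely, for all large $k$,

$$|f_{nh}(x)-f(x)|\le\varepsilon\quad\text{whenever } n\ge2^k\text{ and } b_k\le h\le\delta.\tag{9}$$

Given $n$, choose $k$ with $2^k\le n<2^{k+1}$. Then $\log k\sim\log\log n$, so almost surely, for all large $n$, we have $h_n\le\delta$ and $a2^kh_n^d\ge anh_n^d/2\ge2\log k$. Thus $b_k\le h_n\le\delta$, and (9) applies with $h=h_n$. Now let $\varepsilon\downarrow0$ along a sequence.

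*The integrals.* Since $f_n$ and $f$ are densities, $\int|f_n-f|=2\int(f-f_n)_+$, and $0\le(f-f_n)_+\le f$. In case A, $E(f(x)-f_n(x))_+\to0$ for almost all $x$, so $E\int|f_n-f|\to0$ by Fubini's theorem and dominated convergence. In case B, Fubini's theorem shows that, with probability one, $f_n\to f$ almost everywhere. Dominated convergence then gives $\int|f_n-f|\to0$ almost surely. ∎

REMARK. We have treated $K$ as a Borel function, so that $f_n(x)$ is jointly measurable in $x$ and the data. If it is not, the pointwise arguments hold unchanged for outer probability. For the integrals, replace $K$ by its lower semicontinuous envelope. This is a Borel kernel that satisfies the same hypotheses and equals $K$ almost everywhere, so $\int|f_n-f|$ does not change.

PROOF OF THE STATEMENTS IN SECTION 2.

1. Once $h_n''\le\delta$, (2) gives $P(D_n(x)>\varepsilon)\le C\exp(-anh_n'^d)$. This proves the weak and complete versions. For the strong version, apply (9): as in part B, $[h_n',h_n'']\subseteq[b_k,\delta]$ for all large $n$.

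2. Compact support was used only to show that $\int K_r^\pm\,d\lambda\to1$ and to obtain (7). For $r\le1/3$, the right side of (4) is at most $3r+\|u\|/2\le1+\|u\|/2$. Therefore
$$K_r^\pm(u)\le\Psi(u):=\psi\big((\|u\|/2-1)_+\big).$$
Since $\Psi$ is integrable, $\int K_r^\pm\,d\lambda\to1$ by dominated convergence. For (7) we use the usual argument for approximate identities (Stein and Weiss, 1971, Chapter I). Let $G(s)$ be the average of $|f(x-y)-f(x)|$ over $\|y\|\le s$. By (1) and the integrability of $f$, the function $G$ is bounded and $G(s)\to0$ as $s\downarrow0$. For $0<t<\psi(0)$, the set $\{\Psi>t\}$ is, up to a null set, a cube $[-s_t,s_t]^d$. Hence
$$h^{-d}\int\Psi(y/h)\,|f(x-y)-f(x)|\,dy=\int_0^{\psi(0)}(2s_t)^dG(hs_t)\,dt.$$
This tends to 0 as $h\downarrow0$ by dominated convergence, because $\int_0^{\psi(0)}(2s_t)^d\,dt=\int\Psi\,d\lambda<\infty$. It takes the place of (5).

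3. The kernels $K^S(u)=|\det S|^{-1}K(S^{-1}u)$, $S\in\mathcal S$, share a bound $K^*$ and a supporting cube $[-c,c]^d$. Suppose that $r\downarrow0$ and $S\to S_0$ in $\mathcal S$. By (4), $(K^S)_r^\pm(u)\to K^{S_0}(u)$ whenever $K$ is continuous at $S_0^{-1}u$, and hence for almost all $u$. By bounded convergence and compactness, Lemma 3 holds uniformly in $S\in\mathcal S$. So one pair $\rho,\delta$ serves for all $S$. Since (3) does not involve the kernel, (2) remains true with "for some $S\in\mathcal S$" added inside the probability. The proof of Theorem 2 then applies unchanged. ∎
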